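\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{Bounding the Cumulative Error of Recursive DeepONet Schemes for Non-Autonomous Systems with a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the cumulative error bound of Lin, Moya, and Zhang for the recursive prediction of a non-autonomous system by a Deep Operator Network (DeepONet). The existing proof passes through an auxiliary trajectory and accumulates the input error and the network error separately, with different growth factors. We observe that either factor can propagate both errors. One recursion, run with the smaller factor, then proves the theorem with its original constants, and the auxiliary trajectory is not needed. The resulting estimate is also stronger: it is uniform in time when the local solution operator is a contraction. The same recursion covers the data-driven Runge-Kutta (RK) scheme, once the quadrature hypothesis used in its original analysis is written out.
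\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}
A learned surrogate of a dynamical system is often trained on short time intervals and then applied repeatedly to its own output. If the system has a time-dependent input, each application commits two errors: (i) the input is replaced by a finite representation, and (ii) the solution operator is replaced by a network. Long-horizon prediction depends on how these errors accumulate.

One line of work treats the two errors separately. \citet[Theorem~3.5]{qin2021} introduced the exact trajectory driven by the approximate input. They compared it with the true trajectory by Gronwall's inequality and with the network's prediction by a recursion. \citet{lin2022} adopted this splitting for a scheme built on the DeepONet of \citet{lu2021}. Their main estimate (Theorem~2.4 there) is obtained from two recursions, and their estimate for a data-driven RK scheme (Theorem~3.2 there) uses a third. \citet{moya2023} used the same splitting for a residual DeepONet.

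Another line of work propagates one local error with one stability constant. This is the classical convergence argument for one-step methods, known as \textit{Lady Windermere's fan} \citep[Section~II.3]{hairer1993}. Recent versions for learned models include \citet[Theorem~5.1]{etienam2026}, where the constant is the Lipschitz constant of the network, and \citet{gross2026}, where it comes from the flow map of an autonomous system. The theorem of \citet{lin2022} has a different form: it involves two growth factors and assumes no Lipschitz bound on the network.

Our objective is to reduce that theorem to the classical argument. The contributions are the following.
\begin{enumerate}
\item We show that the whole error obeys one recursion, whose growth factor is the smaller of the two factors in the theorem. The theorem follows because twice the minimum of two numbers is at most their sum.
\item We derive the RK estimate from the same recursion by checking the error of a single step.
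\item We show by examples that the recursion is sharp and that it can replace an exponentially growing bound by a uniform one.
\end{enumerate}
Section~\ref{sec:formulation} contains the setting and the complete proof of the main theorem. Section~\ref{sec:rk} treats the RK scheme, and Section~\ref{sec:examples} gives the examples. Section~\ref{sec:discussion} compares the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Let $x$ solve
\begin{equation}\label{eq:system}
\dot x(t)=f(x(t),u(t)),\quad t\in[a,b],\qquad x(a)=x_0,
\end{equation}
with state $x(t)\in\mathcal X\subseteq\mathbb R^d$ and continuous input $u(t)\in\mathcal U$. The input may be scalar or vector-valued. Fix an arbitrary partition
\[
\mathcal P:\ a=t_0<t_1<\dots<t_M=b,
\]
and write $h_n=t_{n+1}-t_n$, $h=\max_n h_n$, and $x_n=x(t_n)$.

\textit{Approximate Input.} On $[t_n,t_{n+1}]$, the sensor data determine a measurable $\mathcal U$-valued function $u_m^n$, for example a constant or an interpolating polynomial. Let $\kappa_n$ bound its error:
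\[
\|u(t)-u_m^n(t)\|\le\kappa_n,\qquad t\in[t_n,t_{n+1}].
\]

\textit{Local Solution Operator.} For $p\in\mathcal X$, put $\Phi_n(p)=y(t_{n+1})$, where $y$ is the absolutely continuous solution of
\begin{equation}\label{eq:local}
\dot y(t)=f(y(t),u_m^n(t)),\quad t\in[t_n,t_{n+1}],\qquad y(t_n)=p.
\end{equation}
This is the map $\Phi(p,u_m^n,h_n)$ of \citet{lin2022}. As in that paper, we take the solution operators and the schemes to be well defined, so the local solutions and the predicted states lie in $\mathcal X$. For $\mathcal X=\mathbb R^d$ this is automatic under assumption (A1) below.

\subsection{Recursive Prediction}
Write $F_n(p)=\mathcal F_{\theta^*}(p,u_m^n)(h_n)$ for the output of the trained DeepONet at state $p$, with the $n$th local input and step size. The predicted response is
\begin{equation}\label{eq:scheme}
\check x_0=x_0,\qquad \check x_{n+1}=F_n(\check x_n).
\end{equation}
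The architecture of the network plays no role in what follows.

\subsection{Error Bound for the Recursive DeepONet Scheme}\label{ssec:bound}
\textit{Assumptions.} We work under the two Lipschitz hypotheses of \citet{lin2022}. There are constants $C_1>0$ and $C_2\ge0$ such that, for all $p,q\in\mathcal X$, $v,w\in\mathcal U$, and $0\le n<M$,
\begin{align}
\|f(p,v)-f(q,w)\|&\le C_1\big(\|p-q\|+\|v-w\|\big),\tag{A1}\\
\|\Phi_n(p)-\Phi_n(q)\|&\le C_2\|p-q\|.\tag{A2}
\end{align}
We keep their constants
\[
\bar C=e^{C_1h},\qquad \bar e=\max_n\, C_1h_n\kappa_ne^{C_1h_n},
\]
and we set
\[
L=\min\{\bar C,C_2\},\qquad S_n(c)=\sum_{j=0}^{n-1}c^j .
\]
The sum $S_n(c)$ is nondecreasing in $c\ge0$, and it equals $(1-c^n)/(1-c)$ for $c\ne1$.

The next lemma applies to any sequence that follows the local solution operator up to a fixed error per step.

\begin{lemma}\label{lem:main}
Assume (A1) and (A2). Let $z_0,\dots,z_M\in\mathcal X$ satisfy $z_0=x_0$ and $\|z_{n+1}-\Phi_n(z_n)\|\le\delta$ for $0\le n<M$. Then, for every $t_n\in\mathcal P$,
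\begin{equation}\label{eq:main}
\|x_n-z_n\|\le(\bar e+\delta)\,S_n(L).
\end{equation}
\end{lemma}

\begin{proof}
Fix $n<M$ and $p\in\mathcal X$, let $y$ solve \eqref{eq:local}, and put
\[
r(t)=\kappa_n+\|x_n-p\|+\int_{t_n}^t\|\dot x(s)-\dot y(s)\|\,ds .
\]
Then $\kappa_n+\|x-y\|\le r$, so (A1) gives $\dot r\le C_1r$ almost everywhere. Hence $e^{-C_1t}r(t)$ is nonincreasing. Since $e^s-1\le se^s$, we obtain
\begin{align}
\|x_{n+1}-\Phi_n(p)\|&\le e^{C_1h_n}\|x_n-p\|+\kappa_n(e^{C_1h_n}-1)\label{eq:sharp}\\
&\le\bar C\|x_n-p\|+\bar e.\label{eq:step}
\end{align}
At $p=x_n$ this reads $\|x_{n+1}-\Phi_n(x_n)\|\le\bar e$. By (A2) and the triangle inequality, the bound \eqref{eq:step} on $\|x_{n+1}-\Phi_n(p)\|$ therefore also holds with $C_2$ in place of $\bar C$, and so with $L$. Taking $p=z_n$ gives
\[
\|x_{n+1}-z_{n+1}\|\le L\|x_n-z_n\|+\bar e+\delta,
\]
and \eqref{eq:main} follows by induction from $z_0=x_0$.
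\end{proof}

We can now state Theorem~2.4 of \citet{lin2022}, with a stronger intermediate bound inserted.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and suppose that $\|F_n(p)-\Phi_n(p)\|\le\bar e$ for all $n<M$ and $p\in\mathcal X$. Then, for every $t_n\in\mathcal P$,
\[
\|x_n-\check x_n\|\le2S_n(L)\,\bar e\le\tilde C\bar e+\check C\bar e,
\]
where $\tilde C=S_n(\bar C)$ and $\check C=S_n(C_2)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} with $z_n=\check x_n$ and $\delta=\bar e$, and note that $S_n(L)=\min\{\tilde C,\check C\}$.
\end{proof}

The accuracy hypothesis is condition~(9) of \citet{lin2022}, with a weak inequality in place of a strict one. It is a hypothesis there as well, motivated by universal approximation. The proof uses it only at the points $p=\check x_n$.

\section{The Data-Driven Runge-Kutta Scheme}\label{sec:rk}
The second scheme of \citet{lin2022} takes an improved Euler step, with two slopes obtained by differentiating the network with respect to the step size. Their equation~(13) identifies these slopes with the values of $f$ at the current state and at the network's prediction. We analyze the scheme under the same identification. With
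\[
T_n(p,q)=p+\frac{h_n}{2}\Big(f\big(p,u_m^n(t_n)\big)+f\big(q,u_m^n(t_{n+1})\big)\Big),
\]
it reads
\begin{equation}\label{eq:rk}
\hat x_0=x_0,\qquad \hat x_{n+1}=T_n\big(\hat x_n,F_n(\hat x_n)\big).
\end{equation}

\subsection{Error Bound for the Runge-Kutta Scheme}
\textit{Assumptions.} Suppose there is a constant $C_4>0$ such that, for all $n<M$ and $p\in\mathcal X$,
\begin{align}
\|F_n(p)-\Phi_n(p)\|&\le\bar e-C_4h^2,\tag{A3}\\
\|T_n(p,\Phi_n(p))-\Phi_n(p)\|&\le\tfrac12C_1C_4h^3.\tag{A4}
\end{align}
Condition (A3) is their accuracy hypothesis~(15). The left side of (A4) is the error of the trapezoidal rule for $\int_{t_n}^{t_{n+1}}\dot y\,dt$, where $y$ solves \eqref{eq:local}. In their equations (17)--(19), the trapezoidal error is written as $\mathcal O(h^3)$ and cancelled against the term containing $C_4$. Condition (A4) states the size of $C_4$ that permits this cancellation. It holds, for example, if the local solutions are $C^3$ with $\|y'''\|\le6C_1C_4$, because the trapezoidal error is at most $h_n^3\max\|y'''\|/12$. Section~\ref{ssec:quadrature} shows that the estimate is false without a condition of this kind.

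In view of Lemma~\ref{lem:main}, only one step of \eqref{eq:rk} needs to be examined.

\begin{lemma}\label{lem:rk}
Under (A1), (A3), and (A4), we have
\[
\|\hat x_{n+1}-\Phi_n(\hat x_n)\|\le\tfrac12C_1h\,\bar e.
\]
\end{lemma}

\begin{proof}
By (A1), $T_n$ is Lipschitz in its second argument with constant $C_1h/2$. Inserting $T_n(\hat x_n,\Phi_n(\hat x_n))$ therefore bounds the left side by
\[
\tfrac12C_1h(\bar e-C_4h^2)+\tfrac12C_1C_4h^3=\tfrac12C_1h\,\bar e.\qedhere
\]
\end{proof}

This yields Theorem~3.2 of \citet{lin2022}, again through a stronger bound.

\begin{theorem}\label{thm:rk}
Assume (A1)--(A4). Then, for every $t_n\in\mathcal P$,
\[
\|x_n-\hat x_n\|\le\Big(1+\frac{C_1h}{2}\Big)S_n(L)\,\bar e\le\tilde C\bar e+\hat C\bar e,
\]
where $\hat C=\frac{C_1h}{2}S_n(C_3)$ and $C_3=1+(1+C_2)\frac{C_1h}{2}$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:main} and~\ref{lem:rk} give the first inequality. Since $L\le\bar C$, the second follows once $L\le C_3$. We have
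\[
\frac{L-1}{L+1}\le\frac{\bar C-1}{\bar C+1}=\tanh\frac{C_1h}{2}\le\frac{C_1h}{2},
\]
so $L\le1+(1+L)C_1h/2\le C_3$.
\end{proof}

\begin{remark}
\textit{A trajectory-wise quadrature hypothesis.} In (A4), the $\mathcal O(h^3)$ constant is uniform in the state. Suppose instead that (A4) is known only at the points $p=\tilde x_n$, where $\tilde x_0=x_0$ and $\tilde x_{n+1}=\Phi_n(\tilde x_n)$. The bound $\tilde C\bar e+\hat C\bar e$ then still holds, by the route of \citet{lin2022}. Indeed, $p\mapsto T_n(p,\Phi_n(p))$ is $C_3$-Lipschitz, so the computation in Lemma~\ref{lem:rk} gives
\[
\|\hat x_{n+1}-\tilde x_{n+1}\|\le C_3\|\hat x_n-\tilde x_n\|+\tfrac12C_1h\,\bar e.
\]
Hence $\|\hat x_n-\tilde x_n\|\le\hat C\bar e$, while Lemma~\ref{lem:main} with $\delta=0$ gives $\|x_n-\tilde x_n\|\le\tilde C\bar e$.
\end{remark}

\section{Examples}\label{sec:examples}
We examine the bounds on three scalar problems that can be solved exactly. All partitions in this section are uniform.

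\subsection{An Expanding System}
By \eqref{eq:sharp}, the proof of Lemma~\ref{lem:main} remains valid with $\bar e$ replaced by
\[
\eta=\max_n\kappa_n(e^{C_1h_n}-1)\le\bar e .
\]
In this form the lemma is sharp. Take $f(x,u)=C_1(x+u)$, $u\equiv\kappa>0$, $u_m^n\equiv0$, and $z_{n+1}=\Phi_n(z_n)-\delta$. Then $L=C_2=\bar C$ and
\[
x_{n+1}-z_{n+1}=L(x_n-z_n)+\eta+\delta,
\]
so $x_n-z_n=(\eta+\delta)S_n(L)$ for every $n$.

\subsection{A Dissipative System}
Take $f(x,u)=-x+u$, so that $C_1=1$ and $L=C_2=e^{-h}$. The bound $\tilde C\bar e+\check C\bar e$ grows exponentially with the horizon, because $\tilde C=(e^{nh}-1)/(e^h-1)$. Under the same hypotheses, the first inequality of Theorem~\ref{thm:main} gives
\[
|x_n-\check x_n|\le\frac{2\bar e}{1-e^{-h}}\qquad\text{for all }n.
\]
More generally, the error is at most $2\bar e/(1-C_2)$ whenever $C_2<1$.

\subsection{The Role of the Quadrature Hypothesis}\label{ssec:quadrature}
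Take $f(x,u)=x+u$, $x_0=1$, and one step on $[0,1]$. Let $u(t)=\kappa t$ with $\kappa>0$, and use one sensor at $t=0$. Then $u_m^0\equiv0$, $\Phi_0(p)=ep$, and $\bar e=e\kappa$. The exact predictor $F_0=\Phi_0$ satisfies (A3) with $C_4=\kappa$, and
\[
x_1=e+\kappa(e-2),\qquad \hat x_1=\frac{3+e}{2}.
\]
As $\kappa\to0$, the error tends to $(3-e)/2>0$, whereas $\tilde C\bar e+\hat C\bar e=\frac32e\kappa$ tends to zero. Thus $C_4$ cannot be an arbitrary positive constant in the RK estimate.

\section{Discussion}\label{sec:discussion}
The proof of the main theorem in \citet{lin2022} introduces the trajectory $\tilde x$, solves one recursion for $\|x_n-\tilde x_n\|$ and another for $\|\tilde x_n-\check x_n\|$, and adds the results. Their RK estimate needs a further recursion, which includes a stability analysis of the RK step. Theorems~\ref{thm:main} and~\ref{thm:rk} use one recursion between them. They need neither the auxiliary trajectory nor a separate stability analysis for the RK step.

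The original proof is already elementary, and our tools are classical. Estimate \eqref{eq:sharp} is the usual Gronwall comparison of two solutions \citep[Section~I.10]{hairer1993}, a version of which both proofs need. The final induction is the fan argument. The step we add is to apply the comparison with an arbitrary starting point $p$. This makes both growth factors available for the whole error, so the two errors never have to be separated.

The inequality $L\le C_3$ also clarifies the comparison between the two schemes. \citet{lin2022} note that $C_3$ can be smaller than $C_2$. However, the plain scheme already satisfies a bound with growth factor $L$, which never exceeds $C_3$. In these estimates, the benefit of the RK step is the reduction of the one-step error $\delta$ from $\bar e$ to $C_1h\bar e/2$ when $C_1h<2$. This benefit relies on identifying the network's derivatives with values of $f$, which does not follow from (A3) alone.

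\section{Conclusion}\label{sec:conclusion}
We proved the cumulative error bound for recursive DeepONet prediction from one local comparison and one induction, on arbitrary partitions and with the original hypotheses and constants. The argument gives the smaller bound $2\min\{\tilde C,\check C\}\bar e$, and it reduces the Runge-Kutta estimate to the error of a single step.

\end{document}
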